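\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\one}{\mathbf{1}}

\title{Gradient directions that are acute with high probability:\\ from linear to exponential complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth strongly convex minimization without function values. Except with probability $q$, each gradient estimate has relative error at most $\alpha<1$, and hence cosine at least $\gamma=\sqrt{1-\alpha^2}$ with the gradient. For $q<\gamma/(1+\gamma)$, batching gives a complexity that is nearly linear in the condition number $\kappa$. We prove that for $q\geqslant 3\gamma/(1+\gamma)$ every randomized method needs $\exp(\kappa^{c})$ calls just to halve the gradient norm, although the problem is solvable for all $q<1/2$. The bound holds for fixed $\alpha$ and $q$, in dimension polynomial in $\kappa$, and even for unbiased estimates. Thus no fixed confidence level below one gives polynomial complexity for all $\alpha<1$, and function values can give an exponential speed-up.
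\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the unconstrained problem
\begin{equation*}
    \min_{x\in\R^n} f(x),
\end{equation*}
with minimizer $x^*$, optimal value $f^*$ and starting point $x^0$. All vector norms are Euclidean. The objective is $L$-smooth and $\mu$-strongly convex:
\begin{equation}\label{class}
    \frac{\mu}{2}\|y-x\|^2\leqslant f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leqslant\frac{L}{2}\|y-x\|^2,\qquad \kappa=\frac{L}{\mu}.
\end{equation}
We will use the standard consequence
\begin{equation}\label{pl}
    2\mu\,(f(x)-f^*)\leqslant\|\nabla f(x)\|^2\leqslant 2L\,(f(x)-f^*).
\end{equation}
An estimate $\tg f(x)$ has relative error $\alpha\in[0,1)$ if
\begin{equation}\label{rel}
    \|\tg f(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\|.
\end{equation}
Such an estimate satisfies the angle and growth conditions studied by Vasin~\cite{vasin}:
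\begin{equation}\label{angle}
\begin{gathered}
    \langle\tg f(x),\nabla f(x)\rangle\geqslant\gamma\|\tg f(x)\|\|\nabla f(x)\|,\qquad\gamma=\sqrt{1-\alpha^2},\\
    (1-\alpha)\|\nabla f(x)\|\leqslant\|\tg f(x)\|\leqslant(1+\alpha)\|\nabla f(x)\|.
\end{gathered}
\end{equation}
If \eqref{angle} holds at every step, gradient descent loses only a factor depending on $\alpha$. A sampled gradient can usually satisfy such conditions only with some probability. We therefore define an \emph{$(\alpha,q)$-oracle}. Each call at a point $x$ returns a fresh random vector $\tg f(x)$, whose law depends on $x$, such that
\begin{equation}\label{oracle}
    P\left(\|\tg f(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\|\right)\geqslant 1-q.
\end{equation}
We call an answer \emph{good} if it satisfies \eqref{rel}.

A method knows $n,L,\mu,\alpha,q$ and learns about $f$ only through the oracle. It may be randomized, query arbitrary points, repeat queries and perform unlimited computation. Its task is to output $\hat x$ with
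\begin{equation}\label{task}
    \|\nabla f(\hat x)\|\leqslant\tfrac12\|\nabla f(x^0)\|.
\end{equation}
Let $\mathcal N_{\alpha,q}(\kappa)$ be the least $N$ such that, in every dimension, some method with at most $N$ calls achieves \eqref{task} with probability at least $2/3$ for all functions \eqref{class} and all oracles \eqref{oracle}.

One might expect that batching removes a small $q$ at a logarithmic cost. Our main result is that this holds only when $q$ is small compared with $\gamma$, and that otherwise no method is efficient.

\begin{theorem}\label{main}
Fix $\alpha\in[0,1)$ and $q\in[0,1/2)$, and put $q_*=\gamma/(1+\gamma)$.
\begin{enumerate}
\item[(a)] If $q<q_*$, then $\mathcal N_{\alpha,q}(\kappa)=O(\kappa\ln^2\kappa)$ as $\kappa\to\infty$.
\item[(b)] If $q\geqslant 3q_*$, then for all sufficiently large $\kappa$
\begin{equation*}
    \exp(\kappa^{c})\leqslant\mathcal N_{\alpha,q}(\kappa)\leqslant\exp\left(O(\kappa\ln\kappa)\right).
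\end{equation*}
Here $c>0$ is an absolute constant. The lower bound holds in some dimension $n\leqslant\kappa$, and it remains true if the oracle is required to be unbiased.
\end{enumerate}
The constants in $O(\cdot)$ depend only on $\alpha$ and $q$.
\end{theorem}

The lower bound is the main contribution. Its precise form, Theorem~\ref{lower}, covers for example $\alpha=0.98$ and $q=1/3$, and replaces the factor $3$ by $7/4+o(1)$ as $\gamma\to0$. The upper bounds are elementary and are proved in Section~\ref{sec:gd}. Sections~\ref{sec:chain} and~\ref{sec:lower} prove the lower bound.

\section{Ideas behind the results}\label{sec:ideas}

A good answer has cosine at least $\gamma$ with the gradient, and any answer has cosine at least $-1$. The mean of the normalized answers is therefore acute to the gradient if $(1-q)\gamma>q$, that is, if $q<q_*$.

Batching at one point cannot do better when $1/q_*$ is an integer $m$. Let $v_1,\dots,v_m$ be the unit vertices of a regular simplex, so that $\langle v_i,v_j\rangle=-1/(m-1)=-\gamma$ for $i\neq j$. Let the oracle return $-\gamma v_i$ with $i$ uniform. Since $\|\gamma v_i+v_j\|=\alpha$ for $i\neq j$, this one distribution satisfies \eqref{oracle} with $q=1/m$, whichever $v_j$ is the gradient. As $\sum_j v_j=0$, no direction is acute to all of them.

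This example says little about methods that compare different points. To defeat those, we construct $2^T$ convex functions $f_\sigma$, indexed by binary words $\sigma$, and a \emph{single} oracle. At every point this oracle is valid for all but polynomially many of the functions. There are three ingredients.

\emph{A chain with almost constant gradient norm.} As in classical lower bounds \cite{ny,carmon}, the objective is a chain of $T$ links that are discovered one at a time. Link $k$ is a direction determined by the first $k$ bits of $\sigma$. However, the median length of a batch reveals $\|\nabla f\|$ up to a constant factor. A method could thus confirm a guess by seeing the gradient become much smaller. In Section~\ref{sec:chain} we build a chain, with a smoothness constant polynomial in $T$, whose gradient norm stays in $[0.995,1]$ until the last link is reached. It comes from binary search with lies.

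\emph{A rank function.} At a given point the words fall into polynomially many classes, and the words of one class have a common descent direction. We number these classes by a smooth scalar function $\psi_\sigma$.

\emph{A mask.} We add $m$ variables $z$ and a smoothed maximum of $m$ linear forms in $z$, shifted by multiples of $\psi_\sigma$. For most ranks the gradient in $z$ is close to a vertex of a simplex, so the example above applies. For each $i$, at most two classes need a correction, and the oracle adds their descent directions to its $i$-th answer. It does so whether or not the true word belongs to these classes, so the correction reveals nothing. The function $\psi_\sigma$ is not convex, but the shifts are so small that a weak quadratic term restores convexity.

\section{Motivation for the probabilistic model}\label{sec:motivation}

The question comes from \cite[Section~5.1]{vasin}. There the estimate is a mixture of uniform distributions on two hemispheres, and batching is used to raise the probability of an acute angle. Theorem~\ref{main} shows how far this idea extends when no particular distribution is assumed.

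For $q=0$ the model is classical \cite{polyak}, and the complexity is polynomial for every $\alpha<1$. Recent work concerns the power of $\kappa$. Tyurin et al.~\cite{longtails} obtain an upper bound of order $\sqrt{\kappa/(1-\alpha)}+\alpha^2\kappa/(1-\alpha)$, up to a logarithm. Vasin and Gasnikov~\cite{vg} prove a lower bound with exponent $\pi/(2\pi-2\arcsin\alpha)<1$ for linear-span methods.

Conditions like \eqref{oracle} with $q>0$ are standard in the analysis of trust-region, direct-search and line-search methods \cite{bsv,grvz,cs,bcs}; see also the survey \cite{survey}. These methods use exact or approximate function values to reject bad steps. Another approach assumes unbiasedness together with a relative bound on the second moment \cite{vaswani}. Our result shows that such additional information cannot simply be dropped.

Robust aggregation, for instance by the geometric median \cite{ny,minsker}, reduces $q$ but multiplies $\alpha$ by a constant, which does not help when $\alpha$ is close to one. Lower bounds for Byzantine learning \cite{allouah} exhibit objectives that no number of calls can tell apart. Here the problem is solvable, and the obstacle is the number of calls. Singer and Vondr\'ak~\cite{sv} prove exponential lower bounds for an oracle that returns erroneous function values. We follow the same general scheme of an oracle that is almost always uninformative. We know of no earlier superpolynomial lower bound for \eqref{oracle} with fixed $\alpha<1$ and $q<1/2$.

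\section{Gradient descent with batching}\label{sec:gd}

In the following method a zero vector is normalized to zero.

\begin{algorithm}[H]
\caption{Batched Gradient Descent $(h,B,x^0)$}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} point $x^0$, iteration count $N$, step $h$, odd batch size $B$.
\For{$k=0,\dots,N-1$}
    \State Call the oracle $B$ times at $x^k$ and obtain $g_1,\dots,g_B$.
    \State $e=\frac1B\sum_{j}g_j/\|g_j\|$, \quad $\rho=\operatorname{median}_j\|g_j\|$.
    \State $x^{k+1}=x^k-h\rho e$.
\EndFor
\State {\bf Output:} $x^N$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{step}
Let $q<q_*$, $\Delta=(1-q)\gamma-q$ and $h=\Delta/(4L)$. Given $x^k$, with probability at least $1-2e^{-B\Delta^2/8}$ Algorithm~\ref{alg} gives
\begin{equation*}
    f(x^{k+1})-f^*\leqslant\left(1-\frac{(1-\alpha)\Delta^2}{8\kappa}\right)(f(x^k)-f^*).
\end{equation*}
\end{lemma}
\begin{proof}
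Put $g=\nabla f(x^k)$. We have $0<\Delta\leqslant1-2q$. By Hoeffding's inequality, more than half of the answers are good, except with probability $e^{-B\Delta^2/2}$. In that case $(1-\alpha)\|g\|\leqslant\rho\leqslant2\|g\|$, which settles the case $g=0$.

For $g\neq0$, the cosine between $g_j$ and $g$ lies in $[-1,1]$ and has mean at least $\Delta$. So $\langle e,g\rangle\geqslant\Delta\|g\|/2$, except with probability $e^{-B\Delta^2/8}$. On both events, \eqref{class} and $\|e\|\leqslant1$ give
\begin{equation*}
    f(x^k)-f(x^{k+1})\geqslant h\rho\|g\|\left(\frac\Delta2-Lh\right)\geqslant\frac{(1-\alpha)\Delta^2}{16L}\|g\|^2.
\end{equation*}
It remains to apply \eqref{pl}.
\end{proof}

\begin{theorem}\label{easy}
In the setting of Lemma~\ref{step}, let $\varepsilon,\beta\in(0,1)$ and
\begin{equation*}
    N=\left\lceil\frac{8\kappa}{(1-\alpha)\Delta^2}\ln\frac1\varepsilon\right\rceil,\qquad B\geqslant\frac{8}{\Delta^2}\ln\frac{2N}{\beta}.
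\end{equation*}
Then $f(x^N)-f^*\leqslant\varepsilon(f(x^0)-f^*)$ with probability at least $1-\beta$. In particular, Theorem~\ref{main}(a) holds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{step} and a union bound over the $N$ steps. By \eqref{pl}, the choice $\varepsilon=1/(4\kappa)$ gives \eqref{task}.
\end{proof}

\begin{theorem}\label{solvable}
For all fixed $\alpha<1$ and $q<1/2$ we have $\mathcal N_{\alpha,q}(\kappa)\leqslant\exp(O(\kappa\ln\kappa))$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
Put $b=(1-\alpha)/(1+\alpha)$ and $h=b/((1+\alpha)L)$. A good answer satisfies $\langle\tg f(x),\nabla f(x)\rangle\geqslant(1-\alpha)\|\nabla f(x)\|^2$. Hence, by \eqref{class} and \eqref{angle},
\begin{equation}\label{plain}
    f\big(x-h\tg f(x)\big)\leqslant f(x)-\frac{b^2}{2L}\|\nabla f(x)\|^2.
\end{equation}
By \eqref{pl}, a run of $k=\lceil b^{-2}\kappa\ln(4\kappa/b^2)\rceil$ good steps from $x^0$ ends with gradient norm at most $\frac b2\|\nabla f(x^0)\|$. All $k$ answers of a run are good with probability at least $2^{-k}$. Among $2^{k+1}$ independent runs, at least one has this property, except with probability $e^{-2}<1/6$.

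At each endpoint compute the median length of $O(k)$ further answers. By Hoeffding's inequality and a union bound, with probability at least $5/6$ every median lies between $1-\alpha$ and $1+\alpha$ times the corresponding gradient norm. The endpoint with the smallest median then satisfies \eqref{task}.
\end{proof}

\begin{remark}
For $q\geqslant1/2$ the problem is unsolvable. Take $f_\pm(x)=\frac12(x\mp1)^2$ and $x^0=0$, and let the oracle return each of the two derivatives with probability $1/2$. No point satisfies \eqref{task} for both functions.
\end{remark}

\begin{remark}\label{values}
Suppose that a method can also compare two values of $f$. It can then try the step \eqref{plain} and reject it if $f$ increases. After $k$ good answers it has achieved \eqref{task}. By Markov's inequality, $\lceil3k/(1-q)\rceil=O(\kappa\ln\kappa)$ calls and comparisons suffice, for all fixed $\alpha<1$ and $q<1$. This is the mechanism of \cite{grvz,cs}. By Theorem~\ref{main}(b), the gain from function values is exponential.
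\end{remark}

\section{Chain with almost constant gradient norm}\label{sec:chain}

For binary words we write $|s|$ for the length and $\varnothing$ for the empty word. The words $s0$ and $s1$ are the two extensions of $s$, and $s\preceq s'$ means that $s$ is a prefix of $s'$, possibly equal to it. Fix an integer $T\geqslant2$ and put
\begin{equation*}
    \eta=10^{-6},\qquad J=\lceil\eta^{-2}\ln T\rceil,\qquad S=\{\text{binary words of length less than }J\}.
\end{equation*}

The first lemma describes a search for an unknown number $t$. After the answers $s$, we ask whether $t\geqslant\tau(s)$. The answer $1$ is always true, while the answer $0$ may be a lie. The proof is the usual weight argument for such games \cite{rivest,lw}.

\begin{lemma}\label{search}
There is a map $\tau:S\to\{1,\dots,T\}$ with the following properties.
\begin{enumerate}
\item[(i)] If $s'\in S$ and $s1\preceq s'$, then $\tau(s')\geqslant\tau(s)$.
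\item[(ii)] Let $t\in\{0,\dots,T-1\}$ and $\omega\in\{0,1\}^J$. Suppose that $\tau(s)\leqslant t$ whenever $s1\preceq\omega$. Then at least $(1-3\eta)J$ words $s$ satisfy $s0\preceq\omega$ and $\tau(s)\leqslant t+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define weights $W_s(t)$, $0\leqslant t<T$, starting from $W_\varnothing(t)=1$. Let $\overline W_s=\sum_tW_s(t)$. If $\overline W_s=0$, put $\tau(s)=T$. Otherwise let $\tau(s)$ be the least integer with $\sum_{t<\tau(s)}W_s(t)\geqslant\eta\overline W_s$. By minimality, $\sum_{t\geqslant\tau(s)-1}W_s(t)\geqslant(1-\eta)\overline W_s$.

To obtain $W_{s1}$ from $W_s$, set the weights with $t<\tau(s)$ to zero. To obtain $W_{s0}$, multiply the weights with $t\geqslant\tau(s)-1$ by $1-\eta$. Property (i) holds because zero weights remain zero.

Each update multiplies the total weight by at most $1-\eta(1-\eta)$. Let $k$ be the number of words counted in (ii). The weight of $t$ is never set to zero along $\omega$, so
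\begin{equation*}
    e^{-k\eta/(1-\eta)}\leqslant(1-\eta)^k=W_\omega(t)\leqslant Te^{-\eta(1-\eta)J}\leqslant e^{-\eta(1-2\eta)J}.
\end{equation*}
Hence $k\geqslant(1-\eta)(1-2\eta)J\geqslant(1-3\eta)J$.
\end{proof}

We now turn this search into a convex function of $r=(r_s)_{s\in S}$. Put $\ell_s=8^{-|s|}$, $a_+=\max\{a,0\}$ and $\phi(a,b)=\sqrt{a_+^2+b_+^2}$. Let $U_\omega=0$ for $|\omega|=J$, and for $s\in S$ define recursively
\begin{equation}\label{rec}
    U_s(r)=\phi\big(3\ell_s-r_s+U_{s0}(r),\;r_s-2\ell_s+U_{s1}(r)\big)-r_s+2\ell_s.
\end{equation}
The chain function is $H=U_\varnothing/(2\sqrt J)$.

\begin{lemma}\label{chain}
There are an absolute constant $C$ and a number $M$ with $8^J\leqslant M\leqslant T^C$ such that the following hold.
\begin{enumerate}
\item[(i)] $H$ is convex, $M$-smooth and nonnegative, and $H(0)\leqslant4$.
\item[(ii)] $\|\nabla H(r)\|\leqslant1$ and $\partial_sH(r)\leqslant0$ for all $r$ and $s$.
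\item[(iii)] Let $t\in\{0,\dots,T-1\}$, and suppose that $|r_s|\leqslant1/M$ whenever $\tau(s)>t$. Then
\begin{equation*}
    \big\|(\partial_sH(r))_{\tau(s)\leqslant t+1}\big\|\geqslant0.995.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Convexity and gradient.} The function $\phi$ is convex and nondecreasing in each argument, and $\phi(a,b)\geqslant b$. By induction, each $U_s$ is convex and $U_s\geqslant U_{s1}\geqslant0$. So the two arguments of $\phi$ in \eqref{rec} have sum at least $\ell_s$. On this half-plane $\phi\geqslant\ell_s/2$, and $\nabla\phi=(a_+,b_+)/\phi$ is a nonnegative unit vector with Lipschitz constant at most $4/\ell_s$.

Denote this vector, at the arguments in \eqref{rec}, by $(p_s,p'_s)$. Define
\begin{equation*}
    a_\varnothing=1,\qquad a_{s0}=a_sp_s,\qquad a_{s1}=a_sp'_s.
\end{equation*}
Since $a_s^2=a_{s0}^2+a_{s1}^2$, the numbers $a_\omega^2$ form a probability distribution on $\{0,1\}^J$, and $P(s\preceq\omega)=a_s^2$. In particular $\sum_{s\in S}a_s^2=J$. The chain rule gives
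\begin{equation}\label{grad}
    b_s:=-\partial_sU_\varnothing=a_s+a_{s0}-a_{s1}\in[0,2a_s].
\end{equation}
This proves (ii).

\emph{Smoothness.} The same computation shows that every $U_s$ is $2\sqrt J$-Lipschitz. So $p_s$ and $p'_s$ are $O(\sqrt J\,8^J)$-Lipschitz in $r$. Each $a_s$ is a product of at most $J$ such factors, all in $[0,1]$, and $|S|<2^J$. By \eqref{grad}, $\nabla H$ has a Lipschitz constant $M=2^{O(J)}=T^{O(1)}$. We may take $M\geqslant8^J$.

\emph{Small inputs.} We claim that
\begin{equation}\label{small}
    \text{if }|r_{s'}|\leqslant\ell_{s'}\text{ for all }s'\in S\text{ with }s\preceq s',\text{ then }U_s(r)\leqslant8\ell_s.
\end{equation}
This is clear for $|s|=J$. Otherwise, by induction, $U_{s0},U_{s1}\leqslant\ell_s$. The second argument in \eqref{rec} is then nonpositive, so $U_s=5\ell_s-2r_s+U_{s0}\leqslant8\ell_s$. In particular $U_\varnothing(0)\leqslant8$, which completes (i).

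\emph{Proof of (iii).} Let $\tau(s)>t$. By Lemma~\ref{search}(i), we can apply \eqref{small} to the word $s1$, and obtain $U_{s1}\leqslant\ell_s$. Also $r_s\leqslant\ell_s$. The second argument in \eqref{rec} is therefore nonpositive, and $a_{s1}=0$.

It follows that every $\omega$ with $a_\omega>0$ satisfies the hypothesis of Lemma~\ref{search}(ii). Averaging its conclusion over $\omega$ gives the first inequality below. The second follows from $\sum_{s\in S}(a_{s0}^2+a_{s1}^2)=J$:
\begin{equation*}
    \sum_{\tau(s)\leqslant t+1}a_{s0}^2\geqslant(1-3\eta)J,\qquad\sum_{s\in S}a_{s1}^2\leqslant3\eta J.
\end{equation*}
By \eqref{grad}, $b_s+a_{s1}\geqslant2a_{s0}$. The triangle inequality now bounds the norm in (iii) from below by $\sqrt{1-3\eta}-\frac12\sqrt{3\eta}>0.995$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Throughout this section $m\geqslant3$ is an integer, and $\alpha<1$ satisfies
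\begin{equation}\label{range}
    \frac1\gamma\geqslant\frac74m-1,\qquad\text{or equivalently}\qquad\frac1m\geqslant\frac74q_*.
\end{equation}
Note that $\alpha>0.97$. Expanding both sides shows that $(2m-1)(1.53m-1)<(\frac74m-1)^2$. We can therefore fix $\zeta\in(0,\frac1{20m})$, depending only on $m$, such that
\begin{equation}\label{zeta}
    \frac{\alpha_0+2\zeta}{1-3\zeta}\leqslant\sqrt{1-\big(\tfrac74m-1\big)^{-2}}\leqslant\alpha,
    \qquad\text{where }\ \alpha_0=\sqrt{1-\frac{(1-m\zeta)^2}{(2m-1)(1.53m-1)}}.
\end{equation}
With $T,S,\tau,H,M$ from Section~\ref{sec:chain}, put
\begin{equation*}
    \mu=\frac{\zeta^2}{20},\qquad R_0=\frac3\mu,\qquad A=\ln\frac1\zeta,\qquad
    \vartheta=\frac1{600M\sqrt T},\qquad K=\left\lceil\frac{8R_0^2}{\vartheta^2}\right\rceil.
\end{equation*}
We call a quantity \emph{polynomial} if it is at most $C(m)T^C$ with an absolute exponent $C$. Inequalities between vectors are coordinatewise.

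\subsection{Hidden word}

We use the almost orthogonal vectors of DeVore~\cite{devore}. Take a prime $Q\in[KT,2KT]$. To a binary word $w$ with $1\leqslant|w|\leqslant T$ assign the polynomial $X^{|w|}+\sum_{j}w_jX^{j-1}$ over $\mathbb F_Q$. Let $\xi_w\in\R^{Q^2}$ be the indicator of its graph, divided by $\sqrt Q$. Distinct words give distinct polynomials, which agree at no more than $T$ points. Hence
\begin{equation}\label{code}
    \xi_w\geqslant0,\qquad\|\xi_w\|=1,\qquad\langle\xi_w,\xi_{w'}\rangle\leqslant1/K\quad(w\neq w').
\end{equation}

The variable $y=(y_s)_{s\in S}$ consists of blocks $y_s\in\R^{Q^2}$. For $\sigma\in\{0,1\}^T$ let $\sigma|k$ be its prefix of length $k$, and define
\begin{equation*}
    r^\sigma_s(y)=\langle\xi_{\sigma|\tau(s)},y_s\rangle,\qquad F_\sigma(y)=H(r^\sigma(y)).
\end{equation*}
Block $s$ of $\nabla F_\sigma$ equals $\partial_sH(r^\sigma)\,\xi_{\sigma|\tau(s)}$. By Lemma~\ref{chain}, $F_\sigma$ is convex and $M$-smooth, and
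\begin{equation}\label{F}
    F_\sigma\geqslant0,\qquad F_\sigma(0)\leqslant4,\qquad\nabla F_\sigma\leqslant0,\qquad\|\nabla F_\sigma\|\leqslant1.
\end{equation}

Put $E_w(y)=\sum_{s\in S}\langle\xi_w,y_s\rangle^2$. A word $w$ is \emph{marked} at $y$ if it is empty or $E_w(y)\geqslant2\vartheta^2$. A word $\sigma\in\{0,1\}^T$ is \emph{exposed} at $y$ if $\|y\|\leqslant R_0$ and $\sigma$ itself is marked. Otherwise $\sigma$ is \emph{hidden} at $y$.

\begin{lemma}\label{count}
If $\|y\|\leqslant2R_0$, then at most $K$ nonempty words satisfy $E_w(y)\geqslant\vartheta^2$. In particular, at most $K$ words are exposed at any point.
\end{lemma}
\begin{proof}
Suppose that there are $k$ such words. By \eqref{code}, the Gram matrix of their vectors has operator norm at most $1+k/K$. Summing over the blocks gives $k\vartheta^2\leqslant(1+k/K)\cdot4R_0^2$. So $k\leqslant(K+k)/2$.
\end{proof}

\begin{lemma}[Rank function]\label{rank}
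There are $C^\infty$ functions $\psi_\sigma\geqslant0$ of $y$ and a polynomial number $M_1\geqslant1$ with the following properties.
\begin{enumerate}
\item[(i)] $\psi_\sigma$, $\|\nabla\psi_\sigma\|$ and the operator norm of $\nabla^2\psi_\sigma$ are at most $M_1$ everywhere.
\item[(ii)] Let $\|y\|\leqslant R_0$. Let $\Sigma$ be a set of words hidden at $y$ such that $|\psi_\sigma(y)-\psi_{\sigma'}(y)|<1$ for all $\sigma,\sigma'\in\Sigma$. Then there is a vector $u\geqslant0$ with $\|u\|\leqslant1$ and
\begin{equation*}
    \langle u,-\nabla F_\sigma(y)\rangle\geqslant0.99\qquad\text{for all }\sigma\in\Sigma.
\end{equation*}
\end{enumerate}
In particular, $\|\nabla F_\sigma(y)\|\geqslant0.99$ if $\|y\|\leqslant R_0$ and $\sigma$ is hidden at $y$.
\end{lemma}
\begin{proof}
Order $\{0,1\}^T$ lexicographically. A word $w$ with $|w|<T$ splits this set into four consecutive intervals, possibly empty: the words before all extensions of $w$, the extensions of $w0$, the extensions of $w1$, and the remaining words. Let $c_w(\sigma)\in\{0,1,2,3\}$ be the number of the interval containing $\sigma$.

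Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
\begin{equation*}
    \psi_\sigma(y)=\left(1-\chi\Big(\frac{\|y\|^2}{R_0^2}\Big)\right)
    \left(c_\varnothing(\sigma)+\sum_{1\leqslant|w|<T}\chi\Big(\frac{E_w(y)}{\vartheta^2}\Big)c_w(\sigma)\right).
\end{equation*}
This function vanishes for $\|y\|\geqslant\sqrt2R_0$. Let $\|y\|\leqslant2R_0$. By Lemma~\ref{count}, all but at most $K$ terms of the sum vanish at $y$ together with their derivatives. Moreover $\|\nabla E_w(y)\|\leqslant4R_0$ and $\|\nabla^2E_w\|\leqslant2$. This proves (i).

For (ii), take $u=0$ if $\Sigma$ is empty. Otherwise note that the first factor of $\psi_\sigma(y)$ equals $1$, each $c_w$ is integer-valued and nondecreasing in $\sigma$, and marked words have coefficient $1$. So $c_w$ is constant on $\Sigma$ for every marked $w$ with $|w|<T$. All words of $\Sigma$ therefore have the same longest marked prefix, of some length $t<T$, and the same bit $t+1$.

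Thus for $\tau(s)\leqslant t+1$, both $\xi_{\sigma|\tau(s)}$ and $r_s^\sigma$ are independent of $\sigma\in\Sigma$. Prefixes longer than $t$ are not marked, so for $\sigma\in\Sigma$
\begin{equation*}
    \sum_{\tau(s)>t}(r^\sigma_s)^2\leqslant\sum_{k=t+1}^TE_{\sigma|k}(y)\leqslant2T\vartheta^2\leqslant\frac1{(400M)^2}.
\end{equation*}
Consequently Lemma~\ref{chain}(iii) applies to each $r^\sigma$. Also $\|r^\sigma-r^{\sigma'}\|\leqslant1/(200M)$ for $\sigma,\sigma'\in\Sigma$, and hence
\begin{equation*}
    \|\nabla H(r^\sigma)-\nabla H(r^{\sigma'})\|\leqslant0.005.
\end{equation*}
Let $\sigma'$ be the first word of $\Sigma$. Form $u$ from $-\nabla F_{\sigma'}(y)$ by setting the blocks with $\tau(s)>t+1$ to zero and normalizing. Then $u\geqslant0$, and $\langle u,-\nabla F_\sigma(y)\rangle\geqslant0.995-0.005$ for all $\sigma\in\Sigma$. The last assertion is the case $\Sigma=\{\sigma\}$.
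\end{proof}

\subsection{Objective}

Let $x=(y,z)$ with $z\in\R^m$. The dimension $n=|S|Q^2+m$ is polynomial. We call $\sigma$ hidden or exposed at $x$ if it is so at $y$. Put $\delta=\mu/(mAM_1)$ and
\begin{equation*}
\begin{gathered}
    \Gamma(z,\psi)=\delta\ln\sum_{i=1}^m\exp\Big(\frac{z_i}\delta+iA\psi\Big)-\frac1m\sum_{i=1}^mz_i,\\
    f_\sigma(x)=F_\sigma(y)+\Gamma(z,\psi_\sigma(y))+\mu\|x\|^2.
\end{gathered}
\end{equation*}
Let $\pi^\sigma=\pi^\sigma(x)$ be the probability vector with
\begin{equation}\label{softmax}
    \pi^\sigma_i\propto\exp\Big(\frac{z_i}\delta+iA\psi_\sigma(y)\Big).
\end{equation}
Writing $\one$ for the vector of ones in $\R^m$, define
\begin{equation*}
    g_\sigma=g_\sigma(x)=\Big(\nabla F_\sigma(y),\ \pi^\sigma-\frac\one m\Big).
\end{equation*}

\begin{lemma}\label{objective}
The functions $f_\sigma$ are $\mu$-strongly convex and $L$-smooth with a common polynomial $L$. For every $x$,
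\begin{equation}\label{bounds}
    \|g_\sigma\|^2\leqslant2-\frac1m,\qquad
    \|\nabla f_\sigma(x)-2\mu x-g_\sigma\|\leqslant\zeta,\qquad
    \|\nabla f_\sigma(x)\|\geqslant\|g_\sigma\|-2\zeta.
\end{equation}
\end{lemma}
\begin{proof}
The second derivative of $\Gamma(z,\psi_\sigma(y))$ along a unit vector $(\dot y,\dot z)$ equals
\begin{equation*}
    \frac1\delta\operatorname{Var}_{i\sim\pi^\sigma}\big(\dot z_i+\delta iA\langle\nabla\psi_\sigma,\dot y\rangle\big)
    +\delta A\Big(\sum_ii\pi^\sigma_i\Big)\langle\nabla^2\psi_\sigma\,\dot y,\dot y\rangle.
\end{equation*}
Since $\delta mAM_1=\mu\leqslant1$, the first term lies in $[0,4/\delta]$ and the second in $[-\mu,\mu]$. The Hessian of $\mu\|x\|^2$ is $2\mu I$. Hence \eqref{class} holds with $L=M+4/\delta+3\mu$.

The first bound in \eqref{bounds} follows from \eqref{F} and $\|\pi^\sigma-\one/m\|^2=\|\pi^\sigma\|^2-1/m$. The vector in the second bound is $(\partial_\psi\Gamma\cdot\nabla\psi_\sigma,0)$. Its norm is at most $\delta mAM_1=\mu\leqslant\zeta$.

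For the third bound, fix $\psi=\psi_\sigma(y)\in[0,M_1]$. The function $\Gamma(\cdot,\psi)$ is convex and nonnegative, and $\Gamma(0,\psi)\leqslant\delta(\ln m+mAM_1)\leqslant1$. By convexity and \eqref{F},
\begin{equation*}
    \langle g_\sigma,x\rangle\geqslant F_\sigma(y)-F_\sigma(0)+\Gamma(z,\psi)-\Gamma(0,\psi)\geqslant-5.
\end{equation*}
Therefore $\|g_\sigma+2\mu x\|^2\geqslant\|g_\sigma\|^2-20\mu=\|g_\sigma\|^2-\zeta^2$, so $\|g_\sigma+2\mu x\|\geqslant\|g_\sigma\|-\zeta$. It remains to use the second bound.
\end{proof}

\subsection{Oracle}

\begin{lemma}\label{answers}
For every $x$ there are vectors $G_1(x),\dots,G_m(x)$, independent of $\sigma$, such that for every $\sigma$ hidden at $x$:
\begin{enumerate}
\item[(i)] $\|G_i(x)-\nabla f_\sigma(x)\|\leqslant\alpha\|\nabla f_\sigma(x)\|$ for all but at most one index $i$;
\item[(ii)] $\|G_i(x)-\nabla f_\sigma(x)\|\leqslant2\|\nabla f_\sigma(x)\|$ for all $i$;
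\item[(iii)] $\|\nabla f_\sigma(x)\|>3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|y\|>R_0$, put $G_i(x)=2\mu x$. By \eqref{bounds}, the error is at most $\sqrt2+\zeta\leqslant3/2$, while $\|\nabla f_\sigma(x)\|\geqslant6-3/2$. All three claims follow. From now on $\|y\|\leqslant R_0$.

\emph{At most two classes need a correction.} Let $k(\sigma)$ be the first index at which $\pi^\sigma$ is largest. For each $i$ define
\begin{equation*}
\begin{aligned}
    \Sigma_i^+&=\{\sigma\text{ hidden at }x:\ \pi_i^\sigma>\zeta,\ k(\sigma)>i\},\\
    \Sigma_i^-&=\{\sigma\text{ hidden at }x:\ \pi_i^\sigma>\zeta,\ k(\sigma)<i\}.
\end{aligned}
\end{equation*}
Take $\sigma,\sigma'$ from the same one of these sets, ordered so that $\Lambda=\psi_{\sigma'}(y)-\psi_\sigma(y)\geqslant0$. For $\Sigma_i^+$ put $k=k(\sigma)>i$. Then \eqref{softmax} gives
\begin{equation*}
    e^{-A}=\zeta<\frac{\pi_i^{\sigma'}}{\pi_k^{\sigma'}}=\frac{\pi_i^\sigma}{\pi_k^\sigma}\,e^{-(k-i)A\Lambda}\leqslant e^{-A\Lambda}.
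\end{equation*}
For $\Sigma_i^-$ put $k=k(\sigma')<i$. Then
\begin{equation*}
    e^{-A}=\zeta<\frac{\pi_i^{\sigma}}{\pi_k^{\sigma}}=\frac{\pi_i^{\sigma'}}{\pi_k^{\sigma'}}\,e^{-(i-k)A\Lambda}\leqslant e^{-A\Lambda}.
\end{equation*}
In both cases $\Lambda<1$. So Lemma~\ref{rank}(ii) gives vectors $u_i^+$ and $u_i^-$ for the two sets.

\emph{The answers.} Let $u_i$ be the coordinatewise maximum of $u_i^+$ and $u_i^-$. Then $u_i\geqslant0$ and $\|u_i\|^2\leqslant2$. With $e_i$ the $i$-th basis vector of $\R^m$, put
\begin{equation*}
    d_i=\Big(-0.51\,u_i,\ \frac\one m-e_i\Big),\qquad D^2=1.53-\frac1m,\qquad\theta=\frac{1/m-\zeta}{D^2},
\end{equation*}
and define
\begin{equation*}
    G_i(x)=2\mu x+\theta d_i.
\end{equation*}
These vectors are Borel functions of $x$ alone, and $\|d_i\|^2\leqslant2\cdot0.51^2+1-1/m\leqslant D^2$.

\emph{Verification.} Let $\sigma$ be hidden at $x$, and let $i\neq k(\sigma)$. We have
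\begin{equation*}
    \langle d_i,g_\sigma\rangle=0.51\,\langle u_i,-\nabla F_\sigma(y)\rangle+\frac1m-\pi_i^\sigma.
\end{equation*}
The first term is nonnegative by \eqref{F}. If $\pi_i^\sigma>\zeta$, then $\sigma\in\Sigma_i^+\cup\Sigma_i^-$, so this term is at least $0.51\cdot0.99>1/2$. Also $\pi_i^\sigma\leqslant1/2$, because $i\neq k(\sigma)$. Whether or not $\pi_i^\sigma>\zeta$, we obtain $\langle d_i,g_\sigma\rangle\geqslant1/m-\zeta$. Using $\|g_\sigma\|^2\leqslant2-1/m$,
\begin{equation*}
    \|\theta d_i-g_\sigma\|^2\leqslant\|g_\sigma\|^2-\frac{(1/m-\zeta)^2}{D^2}\leqslant\alpha_0^2\|g_\sigma\|^2.
\end{equation*}
By Lemma~\ref{rank}, $\|g_\sigma\|\geqslant0.99$. Hence \eqref{bounds} and \eqref{zeta} give
\begin{equation*}
    \frac{\|G_i(x)-\nabla f_\sigma(x)\|}{\|\nabla f_\sigma(x)\|}
    \leqslant\frac{\alpha_0\|g_\sigma\|+\zeta}{\|g_\sigma\|-2\zeta}
    \leqslant\frac{\alpha_0+2\zeta}{1-3\zeta}\leqslant\alpha.
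\end{equation*}
This proves (i). For any $i$ we have $\|\theta d_i\|\leqslant1/(mD)\leqslant1/3$. So the error is at most $\|g_\sigma\|+1/3+\zeta\leqslant2(\|g_\sigma\|-2\zeta)$, which proves (ii). Finally, $\|\nabla f_\sigma(x)\|\geqslant0.99-2\zeta>3/4$.
\end{proof}

\subsection{Number of calls}

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $m\geqslant3$ and $\alpha$ satisfy \eqref{range}, and let $T$ be a sufficiently large integer in terms of $m$. Then there are $2^T$ functions $f_\sigma$ satisfying \eqref{class}, with $n\leqslant T^C$ and $\kappa\leqslant T^C$, and an oracle for each of them, such that the following holds. For uniformly random $\sigma$ and $x^0=0$, every method with at most $N$ calls achieves \eqref{task} with probability at most
\begin{equation*}
    (N+1)\,T^C\,2^{-T}.
\end{equation*}
The oracles can be chosen to be of either of two kinds:
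\begin{enumerate}
\item[(i)] $(\alpha,1/m)$-oracles whose error never exceeds $2\|\nabla f_\sigma(x)\|$;
\item[(ii)] unbiased $(\alpha,1/m+2^{-T})$-oracles.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the functions of Lemma~\ref{objective}. The numbers $n$, $L/\mu$ and $K+1$ are polynomial. They are therefore at most $T^C$ for an absolute $C$ and all large $T$.

(i) On each call the oracle for $f_\sigma$ draws a uniform index $i\in\{1,\dots,m\}$. It returns $G_i(x)$ if $\sigma$ is hidden at $x$, and $\nabla f_\sigma(x)$ otherwise. Lemma~\ref{answers} shows that this oracle has the stated properties.

Fix the random seed of the method and the indices drawn in the $N$ calls. Consider the run in which every answer is $G_i(x)$. Its queries and its output do not depend on $\sigma$. By Lemma~\ref{count}, at most $(N+1)K$ words are exposed at one or more of these points.

For every other $\sigma$, induction on the calls shows that the run on $f_\sigma$ coincides with this run. By Lemma~\ref{answers}(iii), its output satisfies $\|\nabla f_\sigma(\hat x)\|>3/4$. On the other hand, $\|\nabla f_\sigma(0)\|\leqslant\sqrt2+\zeta\leqslant3/2$ by \eqref{bounds}. So \eqref{task} fails. Averaging over the seed and the indices bounds the success probability by $(N+1)K2^{-T}$.

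(ii) Let $b_\sigma(x)=\nabla f_\sigma(x)-\mathbb E\,\tg f_\sigma(x)$ for the oracle from (i). On each call, independently with probability $2^{-T}$, add $2^Tb_\sigma(x)$ to the answer. The new oracle is unbiased, and its failure probability is at most $1/m+2^{-T}$. With probability at least $1-N2^{-T}$ no answer in the run is changed. The success probability is therefore at most $(N+1)(K+1)2^{-T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds are Theorems~\ref{easy} and~\ref{solvable}. Let $3q_*\leqslant q<1/2$ and $m=\lfloor1/q\rfloor+1$. Then $m\geqslant3$, $1/m<q$, and
\begin{equation*}
    m\leqslant\frac1q+1<\frac3{2q}\leqslant\frac1{2q_*},
\end{equation*}
so \eqref{range} holds. Apply Theorem~\ref{lower} with $T=\lfloor\kappa^{1/C}\rfloor$. For large $\kappa$ we have $1/m+2^{-T}\leqslant q$, and both the dimension and the condition number are at most $\kappa$. Success with probability $2/3$ requires $N+1\geqslant\frac23\,2^T/\kappa$. For large $\kappa$ this gives $N\geqslant\exp(\kappa^c)$ with $c=1/(2C)$.
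\end{proof}

\begin{remark}
The proof of Theorem~\ref{lower}(i) is unchanged if each call returns the whole distribution of $\tg f_\sigma(x)$. So even with infinite batches, a method must visit exponentially many distinct points. Since $n\leqslant T^C$, the bound also excludes methods whose complexity is polynomial in both $n$ and $\kappa$.
\end{remark}

\begin{remark}
The two kinds of oracle in Theorem~\ref{lower} cannot be combined. An unbiased oracle with error at most $2\|\nabla f(x)\|$ satisfies the strong growth condition, and stochastic gradient descent then has complexity nearly linear in $\kappa$ \cite{vaswani}. Thus neither unbiasedness nor strong growth suffices without the other, even in the presence of \eqref{oracle}.
\end{remark}

\begin{remark}
The bound transfers to the usual accuracy measure for convex functions. In our family $\|x^0-x^*\|\leqslant R:=3/(2\mu)$. Wherever $\sigma$ is hidden, \eqref{pl} gives $f_\sigma(x)-f_\sigma^*>\varepsilon:=1/(4L)$. Since $LR^2/\varepsilon=9\kappa^2$, reaching accuracy $\varepsilon$ requires $\exp\big((LR^2/\varepsilon)^{c'}\big)$ calls for an absolute $c'>0$ and large $T$.
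\end{remark}

\begin{remark}
The transition is located up to a constant factor, and we do not determine that factor. Theorem~\ref{lower} applies whenever some integer $m\geqslant3$ satisfies $\frac74q_*\leqslant1/m\leqslant q$. For the other values of $q$ in $[q_*,1/2)$ we give only the upper bound of Theorem~\ref{solvable}. The exponent $c$ that comes from our proof is very small, and we have not tried to optimize it.
\end{remark}

\end{document}
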